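# Multi-Armed Bandits with Arriving Arms and a Bounded Active Set: Deferred Elimination, Minimax Regret, and an Iterated-Logarithm Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic bandits in which $K$ arms arrive over $T$ steps, elimination is permanent, and at most $m$ arms may be active at once. Regret is measured against the best arm that has arrived. For every schedule whose arrivals end by time $T/2$, we determine the minimax regret up to a factor polynomial in $m$, with no logarithmic gap in $K$ or $T$. The answer is given by an explicit recursion on the arrival times. For equally spaced arrivals with $T\ge K\log K$, the minimax regret is
$$\Theta\Big(\sqrt{KT\,\log^{(m-1)}K}\Big)$$
with universal constants, where $\log^{(j)}$ is the $j$-fold logarithm. Thus $\log^*K+O(1)$ active arms are necessary and sufficient for regret of order $\sqrt{KT}$. For uniformly random arrivals, a fixed capacity instead costs the polynomial factor $K^{1/(2m-2)}$. All upper bounds come from one procedure, Deferred Elimination for Arriving Arms (DE-AA), which needs no assumption on how the gaps evolve.

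## 1 Introduction

Classical bandit policies keep every arm available indefinitely. This can be impractical when new arms keep appearing. A platform trial can support only a few treatments at a time, and a treatment that has been closed is rarely reopened. The pipeline also does not wait: the next candidate may be ready before the present comparison is informative.

Zheng, Xu and Yang (2026) study this setting as the **multi-armed bandit problem with arriving arms** (MAB-AA). They identify two difficulties: new arms are less well understood than incumbents (*arrival information discrepancy*), and the best available mean rises over time (*drifting benchmark*). Their procedure, UCB-AA, has regret $O(\sqrt{KT\log K})$ under conditions on gaps and benchmark jumps. They also argue that a small active set belongs among the goals of the design, and they show by simulation that UCB-AA prunes well. They give no bound on the size of the active set. We ask how small it can be, and how much regret a given size must cost.

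Without a capacity limit, arriving arms are a special case of sleeping arms, for which regret $\tilde O(\sqrt{KT})$ is attainable (Kleinberg et al., 2010). Ballooning bandits (Ghalme et al., 2021) treat very frequent arrivals through assumptions on when the best arm appears. Braverman et al. (2026) combine bounded memory with prescribed numbers of pulls between arrivals, but their memory lower bounds rely on arms expiring.

The closest work is on single-pass streaming bandits. There the learner decides when the next arm appears and competes with the best arm of the whole stream. The optimal regret with small memory is of order $K^{1/3}T^{2/3}$ (Maiti et al., 2021; Wang, 2023). Iterated logarithms appear in the *upper* bounds of Assadi and Wang (2020), Maiti et al. (2021), Wang (2023) and He et al. (2025). They are known to be necessary when rounds of adaptivity are limited (Agarwal et al., 2017). Limited memory alone does not force them in selecting a near-best arm from a stream (Jin et al., 2021). We show that it does force them once the learner no longer controls the clock.

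We make three contributions. First, we define a *critical resolution* $\varepsilon_m$ of the schedule and prove that, for each fixed $m$, the minimax regret has order
$$\min\{T,\ \sqrt{KT}+T\varepsilon_m\}$$
when arrivals end by $T/2$. Second, we derive the iterated-logarithm law for equally spaced arrivals and the polynomial law for random arrivals. For long horizons the former holds even if untried arms may wait without using capacity. Third, we show that large capacities are governed by the backlog of a deterministic queue.

Section 2 sets out the model. Section 3 presents DE-AA and its guarantee, and Section 4 gives the lower bounds. Section 5 combines them, and Section 6 discusses limitations. All proofs are in the Supplementary Material that follows the references.

## 2 Multi-Armed Bandit Problem with Arriving Arms and Bounded Capacity

### 2.1 Problem Formulation

Arms $1,\dots,K$, with $K\ge2$, arrive at fixed times $1=\tau_1\le\dots\le\tau_K\le T$. Pulls of arm $i$ yield independent rewards from a law on $[0,1]$ with mean $r_i$. An *instance* specifies these laws.

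At step $t$, the arms with $\tau_i=t$ become active. The policy then permanently eliminates any arms it wishes and pulls an active arm $I_t$. It has *capacity* $m\ge2$ if at most $m$ arms are active at every pull. It may randomize, remember all data, and know the schedule. Put
$$r^*(t)=\max_{i:\tau_i\le t}r_i,\qquad R_T=\sum_{t=1}^T\big(r^*(t)-r_{I_t}\big),\qquad \mathcal R_m=\inf_{\text{capacity }m}\ \sup_{\text{instances}}\mathbb E R_T .$$
Eliminated arms remain in the benchmark.

The symbols $\lesssim,\gtrsim,\asymp$ hide only universal constants. Logarithms are natural. We write $\log^{(j)}$ for the $j$-fold iterate of $x\mapsto\max\{1,\log x\}$, and $\log^*K=\min\{j:\log^{(j)}K=1\}$.

### 2.2 Main Statistical Challenges

**Forced decisions.** An incumbent that faces many challengers can accept only a small risk from each, so it must be kept until a challenger has been tested at length. Meanwhile that challenger faces challengers of its own. These obligations nest, and each occupies one place. The following recursion measures their depth.

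**Definition 1 (Critical resolution).** Fix positive *rates* $\rho_1,\rho_2,\dots$ and set $J_1(i)=i$. For arms $b$ with $J_k(b)<\infty$, let
$$s_k(b)=\tau_{J_k(b)}-\tau_b,\qquad w_k(b)=e^{-\rho_ks_k(b)}.$$
Define recursively, with $\min\varnothing=\infty$,
$$J_{k+1}(i)=\min\Big\{j\le K:\ \sum_{b>i:\ J_k(b)\le j}w_k(b)\ge\tfrac12\Big\}. \tag{1}$$
The schedule *overflows* capacity $m$ if $J_{m+1}(1)<\infty$. The critical resolution $\varepsilon_m\in[0,\infty]$ is the infimum of those $\varepsilon>0$ for which there is no overflow at the constant rates $\rho_k=\varepsilon^2$.

Informally, the arms $b,\dots,J_k(b)$ can tie up $k$ places, and $w_k(b)$ is the error probability of a test that must finish within their time span. For example, capacity two overflows at rate $\varepsilon^2$ exactly when $\sum_{i=2}^{K-1}e^{-\varepsilon^2(\tau_{i+1}-\tau_i)}\ge\frac12$.

We have $J_2(i)=i+1$ for $i<K$. By induction, $J_k(i)\ge i+k-1$, and $J_k(i)$ is nondecreasing in $i$ and in each rate. Whether $J_k(i)\le j$ depends only on $\tau_1,\dots,\tau_j$ and $\rho_1,\dots,\rho_{k-1}$.

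**Costly comparisons.** Every pull spent preparing a decision incurs regret. A comparison between two similar arms must slow down when a much better third arm arrives, yet its verdict must remain usable.

## 3 Deferred Elimination for Arriving Arms (DE-AA) Algorithm

### 3.1 Algorithm Description

DE-AA eliminates an arm only when it must. Until then it runs pairwise tests in the background, each on a regret budget. It takes as input $m$ and a resolution $\varepsilon\in(0,1]$, and uses
$$\rho_k=k^{-10}\varepsilon^2,\qquad \alpha_k=6\varepsilon/k^2,\qquad \beta=72\varepsilon .$$

Arm $i$ enters the *pool* at a deterministic time $e_i\ge\tau_i$, where $e_1\le e_2\le\cdots$. We take $e_i=\tau_i$ except in Theorem 6. An arm that has arrived but not entered is *buffered* and counts as active. The algorithm computes (1) with entry times in place of arrival times. An arm is *younger* than another if it has the larger label.

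Contests between an incumbent and a challenger, with margins that shrink by level, come from Assadi and Wang (2020) and Maiti et al. (2021). The running budget resembles that of conservative bandits (Wu et al., 2016). Our analysis of the index follows the pattern of Audibert and Bubeck (2009).

#### 3.1.1 Odd steps: following the leader

Each active arm owns one or more *records*. It receives a record with parameter $\eta=\varepsilon$ on arrival. A record holding $n$ rewards with sum $\Sigma$ has index $(\Sigma+1/\eta)/n$, or $+\infty$ if $n=0$. The *leader* $L_t$ owns the record with the largest index, with ties going to the record created first. At odd steps DE-AA pulls $L_t$ and adds the reward to that record only.

#### 3.1.2 Even steps: screening

Each level $k=2,\dots,m$ is assigned a residue class of even steps modulo $M_k$, the power of two in $[2k^2,4k^2)$. Since $\sum_k1/M_k<1/2$, a greedy choice makes these classes disjoint.

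For $a<b$, the test $(k,a,b)$ is *live* while $a$ and $b$ are among the $k$ youngest arms of the pool. The live tests of level $k$ take turns at that level's steps. A newly live test, or one that has just had its turn, goes to the back of the line.

A test has a score $S$ and a cost $Z$, both initially zero. At its $n$th turn it *samples* if $Z+6\le\beta n$. To sample, it chooses one of the following rows uniformly at random, observes a reward $V$, and updates.

| Arm pulled | Change in $S$ | Change in $Z$ |
|---|---|---|
| leader $L_t$ | $0$ | $6V$ |
| challenger $b$ | $3V$ | $-3V$ |
| incumbent $a$ | $-3V$ | $-3V$ |

The mean changes are $r_b-r_a$ for $S$ and $2r_{L_t}-r_a-r_b$ for $Z$. At an even step where no test samples, DE-AA pulls $L_t$ and ignores the reward.

#### 3.1.3 Elimination

Entries are processed one at a time, before the pull. If the entry of arm $j$ brings the pool to $m+1$ arms $j=b_1>b_2>\dots>b_{m+1}$, DE-AA holds a *duel*.

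1. Find the least $k$ with $J_{k+1}(b_{k+1})>j$. Put $a=b_{k+1}$ and $b=b_k$.
2. Let $n$ be the number of turns that test $(k,a,b)$ has had. The challenger $b$ wins if the largest score attained so far is at least $2\alpha_kn$. Otherwise $a$ wins.
3. Eliminate the loser. Give the winner an additional empty record with $\eta=\varepsilon/k^4$.

If there is no overflow, then $J_{m+1}(b_{m+1})=\infty$, so such a $k\le m$ exists. Also $k\ge2$, because $J_2(b_2)\le j$.

### 3.2 Regret Decomposition

We split the regret into a *leader regret* and a *screening regret*:
$$R_T=\sum_{t=1}^T\big(r^*(t)-r_{L_t}\big)+\sum_{t=1}^T\big(r_{L_t}-r_{I_t}\big)=:R^{\rm lead}+R^{\rm scr}.$$
The only assumption concerns the schedule.

**Assumption 1 (No overflow).** The entry times do not overflow capacity $m$ at the rates $\rho_k=k^{-10}\varepsilon^2$.

### 3.3 Upper Bound for the Leader Regret

Let $\xi_t=(r^*(t)-\text{largest index at step }t)_+$.

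**Proposition 1 (Retention).** Under Assumption 1, $\mathbb E\xi_t\lesssim\varepsilon$ for every $t\le T$.

The best arm may well be eliminated, and so may its replacement. Proposition 1 shows that these losses do not accumulate, however many duels take place.

**Proposition 2.** Under Assumption 1, $\mathbb ER^{\rm lead}\lesssim\varepsilon T+K/\varepsilon$.

### 3.4 Control of the Screening Regret

**Proposition 3.** Under Assumption 1, $\mathbb ER^{\rm scr}\le24\varepsilon T$.

Each test measures its cost against the current leader. It therefore slows down when the benchmark rises, and no condition on benchmark jumps is needed.

### 3.5 General Regret Bound

Adding Propositions 2 and 3 gives the guarantee.

**Theorem 1 (General regret bound).** Under Assumption 1, DE-AA keeps at most $m$ arms active besides those buffered, and on every instance
$$\mathbb ER_T\lesssim\varepsilon T+K/\varepsilon .$$

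## 4 Lower Bounds

Three mechanisms make the problem hard: ordinary identification, bursts of arrivals, and nested challenges. The first two follow from standard change-of-measure arguments (Auer et al., 2002).

### 4.1 Static Reduction

**Proposition 4.** If $n\ge2$ arms have arrived by step $\lfloor T/2\rfloor+1$, then every policy, of any capacity, has worst-case expected regret $\gtrsim\min\{T,\sqrt{nT}\}$.

### 4.2 Bursts of Arrivals

**Proposition 5.** Let $0<\varepsilon\le1$. Suppose that $N=j-i+1\ge2m$, that $\tau_j\le T/2$, and that $\tau_j-\tau_i\le N\lceil\varepsilon^{-2}\rceil$. Then $\mathcal R_m\ge\varepsilon T/80$.

### 4.3 Nested Near-tied Arrivals

The third mechanism operates even when arrivals are far apart.

**Theorem 2 (Overflow forces regret).** Let $0<\varepsilon\le m^{-5}$. Suppose the schedule overflows capacity $m$ at the rates $\rho_k=k^{10}\varepsilon^2$, with $\tau_{J_{m+1}(1)}\le T/2$. Suppose also that any $\lceil\varepsilon^{-2}\rceil$ consecutive steps contain at most $\Lambda$ arrivals. Then
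$$\mathcal R_m\ge\bar R:=2^{-15}\varepsilon T/\Lambda .$$
More precisely, take any policy whose expected regret is at most $\bar R$ on every instance, and any integer $0\le u\le\min\{T/4,1/\rho_m\}$. There are an instance with means in $[\frac12,\frac34]$, a step $t^*\le T/2$, and $m+1$ arms that have arrived by $t^*$, such that with probability at least $\frac12$ all of them are active at step $t^*+u$.

The proof makes one arm the best and finds a window in which the policy very rarely eliminates it. Raising the means of the arms arriving in that window cannot make the elimination likely. Within the window the policy has therefore lost one place, and the argument repeats with a better arm.

## 5 Minimax Regret

### 5.1 General Schedules

**Theorem 3 (Minimax characterization).** Let $m\ge2$ and $\tau_K\le T/2$, and put $\Psi_m=\min\{T,\sqrt{KT}+T\varepsilon_m\}$. Then
$$m^{-6}\,\Psi_m\ \lesssim\ \mathcal R_m\ \lesssim\ m^{5}\,\Psi_m .$$

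The two bounds concern the same capacity. In particular, for fixed $m$, sublinear regret is attainable along a sequence of such schedules if and only if $K=o(T)$ and $\varepsilon_m\to0$.

### 5.2 Equal-Distance Arrivals

Here arrivals continue throughout the horizon, and the constants do not depend on $m$.

**Theorem 4 (Iterated-logarithm law).** Let $\tau_i=1+(i-1)H$ and $T=KH$, where $H\ge\log K$ is an integer. For every $m\ge2$,
$$\mathcal R_m\asymp\sqrt{KT\,\log^{(m-1)}K}.$$
If $T\ge(K\log K)^3$, this remains true when an arm counts toward the capacity only from its first pull.

Two active arms give $\sqrt{KT\log K}$, the rate proved for UCB-AA under conditions on the gaps and with no capacity limit. Three give $\sqrt{KT\log\log K}$. For any sufficiently large constant $A$, the least capacity that achieves regret $A\sqrt{KT}$ lies between $\log^*K-O(\log^*A)$ and $\log^*K+1$. No constant capacity suffices.

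### 5.3 Random Arrivals

The next model describes Poisson arrivals in discrete time, conditioned on their number. The minimax regret is evaluated for the realized schedule.

**Theorem 5.** Fix $m\ge2$ and let $K\to\infty$ with $T\ge2K^2$. Let one arm arrive at step 1 and the other $K-1$ at independent uniform times in $\{1,\dots,\lfloor T/2\rfloor\}$. Then
$$\frac{\mathcal R_m}{K^{1/(2m-2)}\sqrt{KT}}$$
is bounded away from zero and infinity in probability.

Schedules with comparable average arrival rates can thus have polynomially different regrets.

### 5.4 Large Capacities

**Theorem 6.** Let $\tau_K\le T/2$ and $\sqrt{K/T}\le\varepsilon\le1$. Define
$$e_1=1,\qquad e_i=\max\{\tau_i,\ e_{i-1}+\lceil\varepsilon^{-2}\rceil\},\qquad B=\max_t\#\{i:\tau_i\le t<e_i\}.$$
Then $\mathcal R_m\lesssim\varepsilon T$ if $m\ge B+\log^*K+1$, and $\mathcal R_m\gtrsim\varepsilon T$ if $m\le B/2$.

This complements Theorem 3 when $m$ is large. Once the backlog $B$ exceeds $\log^*K$, it determines the trade-off up to universal constants in both regret and capacity.

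## 6 Discussion

A compact active set is compatible with optimal dynamic regret, but the size required depends on the fine structure of the arrivals. Both difficulties identified by Zheng, Xu and Yang (2026) enter the lower bound. The information discrepancy keeps an incumbent active while its successor is tested, and the drifting benchmark lets this happen at several scales at once.

Some questions remain. We have not optimized the powers of $m$ in Theorem 3, and that theorem does not cover arrivals close to the horizon. DE-AA needs no advance knowledge of individual arrival times, but it must be given a resolution satisfying Assumption 1. Free waiting may help at horizons shorter than those in Theorem 4. Finally, our constants were chosen for the proofs, and we report no simulations.

---

# Supplementary Material

## A Proofs for Section 3

We use one concentration inequality. Suppose that each increment of a process starting at zero lies in an interval of length $D$ and has conditional mean at most $-\kappa<0$. Hoeffding's lemma and Ville's inequality give
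$$\mathbb P(\text{the process ever reaches }z)\le e^{-8\kappa z/D^2},\qquad z>0. \tag{2}$$

### A.1 Deterministic properties of duels

**Lemma 1.** The following hold on every run.

1. For fixed $a$ and $k$, the challengers $b$ that meet incumbent $a$ at level $k$ satisfy $\sum_bw_k(b)<\frac12$.
2. At a duel $(k,a,b)$, we have $s_k(b)>(\log2)/\rho_k$, and the test has had $n\ge s_k(b)/(4k^4)$ turns.
3. At most $2\varepsilon^2T/k^9$ duels have level $k$.

*Proof.* (1) Let $j$ be the entrant at the last of these duels. By the choice of level, all these challengers satisfy $J_k(b)\le j<J_{k+1}(a)$. The claim follows from Definition 1.

(2) The first claim is the statement $w_k(b)<\frac12$. At the duel, $m-k$ pool arms are older than $a$, and they have been in the pool since before $b$ entered. The pool has at most $m$ arms at every pull. So $a$ and $b$ were among its $k$ youngest arms during all $e_j-e_b\ge s_k(b)$ steps since $b$ entered. A live test gets a turn in every $M_k\binom k2\le2k^4$ consecutive steps. As $s_k(b)\ge2k^4$, we get $n\ge\lfloor s_k(b)/(2k^4)\rfloor\ge s_k(b)/(4k^4)$.

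(3) A level-$k$ challenger has $m-k+1$ older arms in the pool. Afterwards it is eliminated or has fewer, so it plays this role at most once. By the proof of (2), it first spends at least $k^{10}/(2\varepsilon^2)$ steps among the $k$ youngest arms. All arms together spend at most $kT$ steps there. ∎

### A.2 A single duel

Generate the run from independent families of uniform variables: one for the rewards at odd steps, and one for the choices and rewards of each possible test. Fix a test $(k,a,b)$, and let $\mathcal G$ be generated by all the other families.

Until the duel $(k,a,b)$ occurs, the data of this test affect only its own score and cost. They do not affect the pool, the records, the leaders, the order of turns, or any other test. Hence the following are $\mathcal G$-measurable: whether and when the duel occurs, the outcomes of all earlier duels, the number $n$ of turns, and the leaders at those turns.

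**Lemma 2.** Fix $t$, and put $\mu=r^*(t)$ and $d=r_b-r_a$. On the event that the duel $(k,a,b)$ occurs by step $t$,
$$\mathbb E\big[(\alpha_k-d)_+\mathbf 1\{b\text{ wins}\}\mid\mathcal G\big]\le\alpha_kw_k(b)^k, \tag{3}$$
$$\mathbb E\big[\mu-r_{\rm winner}\mid\mathcal G\big]\le(1+8k^{-2})(\mu-r_b)+12\alpha_k. \tag{4}$$

*Proof.* Condition on $\mathcal G$. Write $\alpha=\alpha_k$ and $v=\alpha^2n/18$. Lemma 1(2) gives
$$v\ge\tfrac12k^2\rho_ks_k(b)\ge k\rho_ks_k(b)>1,\qquad \beta n\ge24 .$$
Let $S_N$ and $Z_N$ be the score and cost after $N\le n$ samples.

For (3), we may assume $z=(\alpha-d)/\alpha\ge0$. If $b$ wins, then $S_N-\frac32\alpha N\ge\frac12\alpha n$ for some $N$. The increments of this process lie in an interval of length 6 and have mean $-(\frac12+z)\alpha$. By (2), the left side of (3) is at most
$$\alpha z\,e^{-(1+2z)v}\le\alpha e^{-v}\le\alpha w_k(b)^k .$$

For (4), put $x=\mu-r_b\ge0$. The claim is immediate if $d\le12\alpha+8x/k^2$, so assume otherwise. If $b$ loses, the score always stays below $2\alpha n$, and one of two cases holds.

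*The test sampled at every turn numbered above $n/2$.* Then its final sample count satisfies $N\ge n/2$, and
$$\tfrac12dN-S_N>\tfrac14dn-2\alpha n\ge\alpha n .$$
The increments of this process lie in an interval of length 6 and have mean $-d/2$.

*The test declined to sample at such a turn.* At that moment $Z_N>\beta n/2-6\ge\beta n/4$. Since $\beta/(4k^2)=3\alpha$,
$$k^{-2}Z_N-S_N>\alpha n .$$
The increments of this process lie in $[-3(1+k^{-2}),\,3(1-k^{-2})]$. Every leader so far has mean at most $\mu$, so the increments have conditional mean at most $k^{-2}(2x+d)-d\le-d/2$.

By (2), each case has probability at most $e^{-d\alpha n/9}$. The left side of (4) is therefore at most
$$x+2d\,e^{-d\alpha n/9}\le x+\frac{\alpha}{ev}\le x+\alpha .\qquad∎$$

### A.3 Proof of Proposition 1

Fix $t$, put $\mu=r^*(t)$, and consider only duels up to step $t$. Place a token on an arm $i^*$ with $\tau_{i^*}\le t$ and $r_{i^*}=\mu$. Whenever the arm carrying the token loses a duel, move the token to the winner. The token's *gap* is $\mu$ minus the mean of its arm, and is nonnegative.

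**Step 1: phases.** Once the entry of $i^*$ has been processed, say that the token is in *phase* $k\in\{1,\dots,m\}$ if exactly $m-k$ pool arms are older than its arm. In phase $k$, a duel acts as follows.

- At a level below $k$, it involves only younger arms, and the phase is unchanged.
- At level $k$, the token is on the incumbent, and the phase is unchanged whoever wins.
- At level $k+1$, the token is on the challenger, and the phase becomes $k+1$ whoever wins.
- At a higher level, an older arm is eliminated. The phase becomes $k+1$ and the token does not move.

Let $g_k$ be the gap when the phase is first at least $k$, or the gap at step $t$ if this has not happened by then. Thus $g_1=0$, and $g_{m+1}$ is the gap at step $t$.

**Step 2: the loss within a phase.** Let $P_k$ count the level-$k$ duels in which the token is on the incumbent and the challenger wins. Let $F_k$ be the sum of $(\alpha_k-d)_+$ over these duels. In particular $P_1=F_1=0$. Each such duel changes the gap by $-d\le(\alpha_k-d)_+-\alpha_k$. So the gap $g_k'$ after all of them satisfies
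$$0\le g_k'\le g_k+F_k-\alpha_kP_k. \tag{5}$$

The event that the duel $(k,a,b)$ occurs by step $t$ with the token on $a$ belongs to the corresponding $\mathcal G$. We may therefore multiply (3) by its indicator and sum over $a$ and $b$. At most $P_k+1$ arms carry the token in phase $k$. For each of them, Lemma 1(1) gives $\sum_bw_k(b)^k\le2^{-k}$. Together with (5), this yields
$$\mathbb EF_k\le2^{-k}\alpha_k(\mathbb EP_k+1)\le2^{-k}(\mathbb Eg_k+\mathbb EF_k+\alpha_k).$$
Hence
$$\mathbb EF_k\le2^{1-k}(\mathbb Eg_k+\alpha_k). \tag{6}$$

**Step 3: the loss between phases.** We have $g_{k+1}=g_k'$ unless the phase ends with a duel of level $k+1$. The events that it ends with the duel $(k+1,a,b)$ are disjoint, and each belongs to its own $\mathcal G$. Applying (4) on each gives
$$\mathbb Eg_{k+1}\le\big(1+8(k+1)^{-2}\big)(\mathbb Eg_k+\mathbb EF_k)+12\alpha_{k+1}.$$
Insert (6). The product $\prod_k(1+8(k+1)^{-2})(1+2^{1-k})$ converges, and $\sum_k\alpha_k\lesssim\varepsilon$. So, uniformly in $k$ and $m$, and using (5) for the second bound,
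$$\mathbb Eg_k\lesssim\varepsilon,\qquad \mathbb EP_k\lesssim k^2. \tag{7}$$

**Step 4: from means to indices.** Consider a record with parameter $\eta$ whose owner has mean $r$, and let $V_1,V_2,\dots$ be its rewards. Let $Y^-\ge0$ be the largest amount by which its index ever falls below $r$. If $Y^-\ge z>0$, then $\sum_{l\le n}(r-z-V_l)\ge1/\eta$ for some $n$. By (2), this has probability at most $e^{-8z/\eta}$, conditionally on the history when the record was created. So the conditional mean of $Y^-$ is at most $\eta/8$.

Mark the first record of $i^*$. Whenever the token moves, mark the record just awarded to the winner. The token's arm at step $t$ owns a marked record, so $\xi_t\le g_{m+1}+\sum_{\rm marked}Y^-$. Marks are decided when records are created, and the token moves at most $P_k+1$ times at level $k$. By (7),
$$\mathbb E\xi_t\le\mathbb Eg_{m+1}+\frac\varepsilon8+\sum_{k=2}^m(\mathbb EP_k+1)\frac{\varepsilon}{8k^4}\lesssim\varepsilon .\qquad∎$$

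### A.4 Proof of Proposition 2

Put $\Gamma_t=r^*(t)-r_{L_t}$. Call an odd step *costly* if $\Gamma_t>2\xi_t+2\varepsilon$. By Proposition 1, the other odd steps contribute $\lesssim\varepsilon T$ in expectation.

Fix a record with parameter $\eta\le\varepsilon$ and mean $r$, and let $Y^+=\sup_{n\ge0}\sum_{l\le n}(V_l-r-\eta)$. By (2), its conditional mean at the creation of the record is at most $1/(8\eta)$.

Let $t$ be the last costly step at which this record is used, and suppose it then holds $n$ rewards. Since $r^*(\cdot)$ is nondecreasing, its costly steps contribute at most $(n+1)\Gamma_t$. If $n\ge1$, its index is at least $r^*(t)-\xi_t>r+\eta+\Gamma_t/2$, which gives $n\Gamma_t/2\le1/\eta+Y^+$. The contribution is thus at most $1+2/\eta+2Y^+$, whose conditional mean is at most $4/\eta$.

By Lemma 1(3), the expected total over all records is at most
$$\frac{4K}{\varepsilon}+\sum_{k\ge2}\frac{2\varepsilon^2T}{k^9}\cdot\frac{4k^4}{\varepsilon}\le\frac{4K}\varepsilon+\varepsilon T .$$

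Rewards at even steps enter no record. So for even $t$ we have $\Gamma_t=\Gamma_{t+1}$, unless $t=T$ or an arm arrives or enters at $t+1$. Even steps therefore contribute at most $2K+1$ more than odd steps. ∎

### A.5 Proof of Proposition 3

When a test samples, the conditional mean of $r_{L_t}-r_{I_t}$ is one third of the mean change in its cost. At all other steps $I_t=L_t$. By the sampling rule, the cost of a test never exceeds $\beta$ times its number of turns. There are at most $T$ turns in all, so $\mathbb ER^{\rm scr}\le\beta T/3=24\varepsilon T$. ∎

## B Proofs for Section 4

All instances in this section are Bernoulli. For means $p,q\in[\frac12,\frac34]$, both the Kullback–Leibler and the $\chi^2$ divergence are at most $\frac{16}3(p-q)^2$.

Let $\nu_0$ give every arm mean $\frac12$. Let $\nu^{(i)}$ raise arm $i$ to $\frac12+\Delta$, where $\Delta\le\frac14$. Suppose that, up to a given moment, $N$ specified arms can receive at most $s$ pulls in total. The chain rule, Pinsker's inequality and Jensen's inequality give, for the histories up to that moment,
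$$\frac1N\sum_i{\rm TV}\big(\mathbb P_{\nu_0},\mathbb P_{\nu^{(i)}}\big)\le\Delta\sqrt{3s/N}. \tag{8}$$

### B.1 Proof of Proposition 4

Take $\Delta=\frac18\min\{1,\sqrt{n/T}\}$. Under $\nu_0$, the expected fraction of the last $\lceil T/2\rceil$ steps spent on arm $i$ averages at most $1/n\le\frac12$ over the $n$ arms. By (8) with $s=T$, for some $i$ this expected fraction is at most $\frac34$ under $\nu^{(i)}$. The expected regret on that instance is at least $\Delta T/8$. ∎

### B.2 Proof of Proposition 5

Take $\Delta=\varepsilon/10$. At least half of the arms $i,\dots,j$ are eliminated before the pull at step $\tau_j$. Apply (8) with $s=2N/\varepsilon^2$; its right side is below $\frac14$. So some arm $l$ among them is eliminated by then with probability at least $\frac14$ under $\nu^{(l)}$. The expected regret is at least $\frac14\Delta\cdot T/2$. ∎

### B.3 Proof of Theorem 2

Put $\Delta=\varepsilon/128$, $\theta_{m+2}=\frac12$, and $\theta_k=\theta_{k+1}+k^4\Delta$ for $k=m+1,\dots,1$. For $1\le k\le m$,
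$$\theta_1-\theta_{k+2}\le(k+1)^5\Delta\le k^5\varepsilon/4. \tag{9}$$
Taking $k=m$ shows that $\theta_1\le\frac34$.

**Step 1: the instances.** We choose arms $1=a_{m+1}<a_m<\dots<a_1$ in turn, keeping $J_k(a_k)\le J_{k+1}(a_{k+1})$. Once $a_k$ is chosen, define the instance $\nu_k$ as follows. Arms older than $a_k$ keep their means from $\nu_{k+1}$, arm $a_k$ has mean $\theta_k$, and all younger arms have mean $\theta_{k+1}$. Write $\mathbb P_k$ for the law of the run under $\nu_k$.

In $\nu_k$, arm $a_k$ exceeds every other arm by at least $k^4\Delta$. The regret bound therefore implies
$$\mathbb P_k(a_k\text{ is eliminated by step }3T/4)\le\frac{4\bar R}{k^4\Delta T}=\frac1{64\Lambda k^4}=:p_k. \tag{10}$$

**Step 2: choosing the next arm.** Given $a_{k+1}$, call $b>a_{k+1}$ a *candidate* if $J_k(b)\le J_{k+1}(a_{k+1})$. By (1), the candidates have total weight $\sum_bw_k(b)\ge\frac12$. Give each candidate the window
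$$W_b=[\tau_b,\ \tau_b+s_k(b)+u]\subseteq[1,3T/4],$$
and let $q_b$ be the $\mathbb P_{k+1}$-probability that $a_{k+1}$ is eliminated at a step in $W_b$.

If $t\in W_b$, then $s_k(b)\ge t-\tau_b-u$. Since $\rho_ku\le1$ and $\rho_k\ge\varepsilon^2$, every step $t$ satisfies
$$\sum_{b:\ t\in W_b}\sqrt{w_k(b)}\le e^{1/2}\sum_{b:\ \tau_b\le t}e^{-\varepsilon^2(t-\tau_b)/2}\le\frac{e^{1/2}\Lambda}{1-e^{-1/2}}\le5\Lambda .$$
An arm is eliminated at most once, so (10) gives $\sum_bq_b\sqrt{w_k(b)}\le5\Lambda p_{k+1}$. Comparing with the total weight, some candidate satisfies
$$q_b\le10\Lambda p_{k+1}\sqrt{w_k(b)}. \tag{11}$$
Choose it as $a_k$.

**Step 3: passing to the last instance.** Let $t^*=\tau_{a_1}$. Since $a_k\le a_1=J_1(a_1)\le J_k(a_k)$, we have $t^*\le T/2$, and $t^*+u\in W_{a_k}$ for every $k\le m$.

Fix $k\le m$. The instances $\nu_1$ and $\nu_{k+1}$ differ only on arms $i\ge a_k$. So the probability that $a_{k+1}$ is eliminated before step $\tau_{a_k}$ is the same under both, and is at most $p_{k+1}$.

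The arms $i\ge a_k$ receive at most $s_k(a_k)+u$ pulls before the last elimination decision in $W_{a_k}$. By (9), each such pull has $\chi^2$ divergence at most $\rho_k/3$. The likelihood ratio $d\mathbb P_1/d\mathbb P_{k+1}$ of that history therefore has second moment under $\mathbb P_{k+1}$ at most
$$e^{\rho_k(s_k(a_k)+u)/2}\le e^{1/2}\,w_k(a_k)^{-1/2}.$$
By the Cauchy–Schwarz inequality and (11),
$$\mathbb P_1(a_{k+1}\text{ is eliminated during }W_{a_k})\le\sqrt{17\Lambda p_{k+1}} .$$

Using (10) for $a_1$ itself, the $\mathbb P_1$-probability that any of the $m+1$ arms is eliminated by step $t^*+u$ is at most
$$\frac1{64}\sum_{k\ge1}k^{-4}+\sqrt{\frac{17}{64}}\,\sum_{k\ge2}k^{-2}<\frac12 .$$
This proves the precise statement. A policy of capacity $m$ cannot keep $m+1$ arms active, so $\mathcal R_m\ge\bar R$. ∎

## C Proofs for Section 5

Whenever we call for DE-AA with $\varepsilon>1$, the trivial bound $R_T\le T\le\varepsilon T$ is used instead.

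### C.1 Proof of Theorem 3

For the upper bound, we may assume $\varepsilon_m<\infty$. Take $\varepsilon=\sqrt{K/T}+m^5\varepsilon_m$. For $k\le m$ we have $k^{-10}\varepsilon^2\ge(\varepsilon/m^5)^2>\varepsilon_m^2$, so Assumption 1 holds by monotonicity in the rates. Theorem 1 and the bound $R_T\le T$ give $\mathcal R_m\lesssim m^5\Psi_m$.

For the lower bound, Proposition 4 gives $\mathcal R_m\gtrsim\min\{T,\sqrt{KT}\}$. If $\varepsilon_m>0$, take $\varepsilon=\min\{1,\varepsilon_m\}/(2m^5)$. By monotonicity, the schedule overflows at the rates $k^{10}\varepsilon^2$. If some $\lceil\varepsilon^{-2}\rceil$ consecutive steps contain at least $2m$ arrivals, apply Proposition 5. Otherwise apply Theorem 2 with $\Lambda=2m$. In both cases $\mathcal R_m\gtrsim m^{-6}T\min\{1,\varepsilon_m\}$. ∎

### C.2 Proof of Theorem 4

Write $\lambda=\log^{(m-1)}K$, and define
$$\ell_1=0,\qquad \ell_{k+1}=\ell_k+\big\lceil\tfrac12e^{\rho_kH\ell_k}\big\rceil ,$$
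so that $\ell_2=1$. For equally spaced arrivals, induction in (1) gives $J_k(i)=i+\ell_k$ if this is at most $K$, and $J_k(i)=\infty$ otherwise. For any schedule with spacings at least $H$, the same induction gives $J_k(i)\ge i+\ell_k$.

**Lemma 3.** If successive entry times differ by at least $H$ and $\varepsilon^2H\ge2^{15}\lambda$, then Assumption 1 holds.

*Proof.* Put $y_k=\rho_kH\ell_k/2$ with $\rho_k=k^{-10}\varepsilon^2$. Then $y_2\ge16\lambda\ge10\log3$. If $y_k\ge10\log(k+1)$, then
$$y_{k+1}\ge(k+1)^{-10}e^{2y_k}\ge e^{y_k}\ge10\log(k+2).$$
Hence $\ell_{m+1}\ge\frac12e^{2y_m}\ge e^{y_m}\ge\exp^{(m-1)}(\lambda)\ge K$, and so $J_{m+1}(1)=\infty$. ∎

**Upper bound.** Apply Lemma 3 and Theorem 1 with $\varepsilon^2=2^{15}\lambda/H$. Here $K/\varepsilon\le\varepsilon T\asymp\sqrt{KT\lambda}$.

**Lower bound.** If $\lambda<2^{11}$, use Proposition 4 with $n=\lfloor K/2\rfloor+1$.

Otherwise take $\varepsilon^2=2^{-11}\lambda/H$ and $\rho_k=k^{10}\varepsilon^2$. Then $\lceil\varepsilon^{-2}\rceil\le H$, so we may take $\Lambda=1$. Put $z_k=\rho_kH\ell_k$. For $k\ge2$ we have $z_k\ge z_2=\lambda/2\ge2^{10}$ and $z_k\ge\ell_k+1$. Consequently
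$$\ell_{k+1}\le e^{z_k},\qquad 2z_{k+1}\le2(3/2)^{10}z_ke^{z_k}\le e^{2z_k}.$$
It follows that $2z_m\le\exp^{(m-2)}(\lambda)=\log K$. Therefore $\ell_{m+1}\le\sqrt K$, and the overflow occurs by step $1+\sqrt KH\le T/2$. Moreover,
$$\rho_m=m^{10}\varepsilon^2\le z_m/H\le(\log K)/H\le1. \tag{12}$$
Theorem 2 now gives $\mathcal R_m\ge\bar R=2^{-15}\varepsilon T\asymp\sqrt{KT\lambda}$.

**Free waiting.** The upper bound and Proposition 4 are unaffected, so only the case $\lambda\ge2^{11}$ needs attention. Here $H\ge K^2\log^3K$. Suppose a policy has expected regret at most $\bar R$ on every instance. By (12), Theorem 2 applies with $u=\lfloor H/\log K\rfloor$.

Fix one of the $m+1$ resulting arms, and consider the event that it has not been pulled by step $t^*+u$. Following a device of Maiti et al. (2021), raise its mean to 1. This leaves the probability of the event unchanged, and the event now costs regret at least $u/4$. So its probability is at most $4\bar R/u$. By (12) and $m+1\le m^5$,
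$$\frac{4(m+1)\bar R}u\le2^{-12}\,\frac{K\log^{3/2}K}{\sqrt H}<\frac12 .$$
With positive probability, all $m+1$ arms have thus been pulled and are still active. The policy exceeds capacity $m$. ∎

### C.3 Proof of Theorem 5

Put $\varepsilon_\circ^2=K^{m/(m-1)}/T$, so that $\sqrt{K/T}\le\varepsilon_\circ\le1$. By Theorem 3, it suffices to show that $\min\{1,\varepsilon_m\}/\varepsilon_\circ$ is bounded away from zero and infinity in probability. Let $T'=\lfloor T/2\rfloor$, and let $C_m$ denote constants depending only on $m$.

**Upper bound.** Let $\varepsilon=A\varepsilon_\circ$; we may assume $\varepsilon\le1$. Use the constant rates $\varepsilon^2$. Since $s_m(b)\ge\tau_{b+m-1}-\tau_b$, the sum $\sum_{b>1}w_m(b)$ is at most the sum of $e^{-\varepsilon^2\cdot\text{range}}$ over all $m$-subsets of the random arrivals.

The range of $m$ uniform times equals $s$ with probability at most $m^2(s+1)^{m-2}/T'^{\,m-1}$. So the last sum has expectation at most
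$$C_mK^m(\varepsilon^2T)^{1-m}=C_mA^{2-2m}.$$
By Markov's inequality, overflow has probability at most $2C_mA^{2-2m}$, which tends to zero as $A\to\infty$.

**Lower bound.** Fix $\delta\in(0,1)$. Divide $\{1,\dots,T'\}$ into $N=\lceil\delta K^{m/(m-1)}\rceil\le T'$ intervals whose lengths differ by at most one. Let $X$ count the $m$-subsets of random arrivals that lie in a single interval. For large $K$, $\mathbb EX\ge K^m/(C_mN^{m-1})$.

Disjoint subsets are independent. Pairs of subsets sharing exactly $q\ge1$ arrivals contribute at most $C_mK^{2m-q}/N^{2m-q-1}$ to the variance. Chebyshev's inequality gives
$$\mathbb P(X=0)\le C_m\sum_{q=1}^m\frac{N^{q-1}}{K^q}\le C_m\delta^{m-1}+o(1).$$

If $X>0$, some arms $i,\dots,i+m-1$ with $i\ge2$ arrive within a span of $T/(2N)$. At the constant rates $N/T$, any such span has weight at least $e^{-1/2}>\frac12$. Induction on $k$ gives $J_k(i+m-k)=i+m-1$ for $k\le m$, and then $J_{m+1}(1)\le i+m-1$. Hence $\varepsilon_m\ge\sqrt{N/T}\ge\sqrt\delta\,\varepsilon_\circ$. Since $\delta$ is arbitrary, the claim follows. ∎

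### C.4 Proof of Theorem 6

For the upper bound, run DE-AA with the stated entry times, pool size $\log^*K+1$, and resolution $2^8\varepsilon$. Lemma 3 applies with $H=\lceil\varepsilon^{-2}\rceil$ and $\lambda=1$. At most $B+\log^*K+1$ arms are active, and Theorem 1 gives regret $\lesssim\varepsilon T+K/\varepsilon\le2\varepsilon T$.

For the lower bound, take a step at which $B\ge2m$ arms are buffered, and let $j$ be the youngest of them. Let $i\le j$ be the largest label with $e_i=\tau_i$. The buffered arms are consecutive and enter strictly after they arrive, so $j-i\ge B$. Moreover,
$$\tau_j<e_j=\tau_i+(j-i)\lceil\varepsilon^{-2}\rceil .$$
Proposition 5 gives $\mathcal R_m\ge\varepsilon T/80$. ∎
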